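\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, textwidth={14cm}]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\UFS}{\mathrm{UFS}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\env}{\varepsilon}

\begin{document}

\title{The intentional stance with bounded memory:\\ which random policies are specifiable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which behaviours can be explained as the only rational way to pursue some goal, for an agent with at most $n$ states of memory? We study this in the framework of McGregor, timorl and Virgo, who call such behaviours \emph{specifiable}. Without a memory bound they are exactly the deterministic ones. With a bound some random behaviours become specifiable, though never one that is a mixture of other behaviours respecting the bound.

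We prove that this is the only obstruction for policies that are recurrent or have no sensors, and that a finite-horizon environment then suffices. In particular, a recurrent policy that needs all $n$ states is specifiable if and only if it is not a mixture of its own possible futures. A random policy with $k$ states is never specifiable once $2k$ states are available, and this threshold is sharp.

In general, being a mixture is not the only obstruction, as a six-state example shows, although it becomes the only one if a finite ranked list of goals is allowed. For a single goal we give an exact criterion that covers every finite-memory policy, and deduce that specifiability is decidable.

Finally, a memoryless random agent can remain uniquely optimal while its beliefs update by value-laden filtering, but only if the environment attributed to it has infinitely many states.
\end{abstract}

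\noindent{\bf Keywords:} as-if agency, intentional stance, bounded rationality, unifilar machines, absent-minded driver, Bernoulli factories

\section{Introduction}

McGregor, timorl and Virgo \cite{MTV2,MTV1} model the observable behaviour of a system as a \emph{policy}, and the beliefs and goal that one might attribute to it as a \emph{teleo-environment}. An environment \emph{specifies} a policy within some class if that policy, alone in the class, maximises the probability of succeeding at least once. They show that within the class of all policies the specifiable ones are exactly the deterministic ones. On this account, no goal ever singles out a random behaviour for an unbounded agent.

Bounded agents are different. Let $\UFS_n$ be the class of policies generated by unifilar machines with $n$ states. The absent-minded driver problem specifies a fair coin within $\UFS_1$ \cite[Section 6.5]{MTV2}. In the other direction, a policy that is \emph{decomposable}, meaning a mixture of other members of its class, cannot be specified \cite[Lemma 6.2.2]{MTV2}. We ask what lies between the example and the obstruction: which members of $\UFS_n$ are specifiable, and is decomposability the only thing that can go wrong?

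The difficulty is that the environment sees actions and not memory states. It has to make the policy beat every other machine of the same size, however that machine organises its memory. Geometrically, we are asking when an extreme point is exposed, and even for convex sets in the plane this can fail.

In Section~\ref{sec.pumping} we show that every indecomposable policy is singled out by a finite ranked list of goals. In Section~\ref{sec.single} we show that one goal, with a finite horizon, is enough if the policy is recurrent or has no sensors (Theorem~\ref{thm.converse}). For recurrent policies we then determine explicitly the memory bounds under which this happens (Theorem~\ref{thm.recurrent}). Perhaps surprisingly, one goal is not always enough: Section~\ref{sec.counter} gives an indecomposable policy that no environment specifies. Section~\ref{sec.general} settles the general case with an exact criterion, which can be checked by an algorithm even though the environments being quantified over are arbitrary (Theorem~\ref{thm.general}). Section~\ref{sec.filtering} asks whether the beliefs attributed to a random agent can be updated consistently over time.

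\subsection{The pumping approach}

Suppose we want an agent with one memory state to play the action $a$ with probability $p>0$. If it actually uses probability $q$, it begins with $a$ with probability $q$ and with $aa$ with probability $q^2$. The quantity
\[
1-2q/p+q^2/p^2=(1-q/p)^2
\]
is therefore linear in the probabilities of histories, and so an environment can penalise it. The agent is caught because it cannot tell its second attempt from its first.

With $n$ states the same trick works for any stretch of history that returns \emph{every} $n$-state machine to the state it was in. Penalising all such stretches leaves a finite-dimensional set of competitors. Most of our work concerns this set, and the machines that come close to it.

\section{Relation to previous work}

\subsection{Randomisation and memory}

It has long been known that randomising can strictly help an agent with limited recall or memory \cite{Isbell,HellmanCover,PR,KalaiSolan}, and Icard \cite{Icard} develops this as a rationale for random behaviour. That work starts from a problem and studies its solutions. Following \cite{MTV2}, we start from a behaviour and look for a problem.

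The closest technical result we know is the correspondence between one-player games of imperfect recall and polynomial optimisation over products of simplices; see Tewolde et al.\ \cite{Tewolde}. It readily gives the case $n=1$ of Theorem~\ref{thm.converse}, which we do not claim as new. In such a game, however, the information sets are part of the problem. For $n\geq2$ our competitors choose their own, and this is the source of every obstruction below. The fact that randomising is useless at a decision met at most once goes back to Kuhn \cite{Kuhn} and Isbell \cite{Isbell}, and we use it in Lemma~\ref{lem.spare}.

\subsection{Finite-state policies}

Unifilar policies are the class DRD in the taxonomy of Main and Randour \cite{MainRandour}, which compares the expressive power of different kinds of finite-memory randomisation. Our question concerns a fixed number of states. M\"uller and Mont\'ufar \cite{Muller} study the geometry of memoryless policies in a given finite POMDP, where the value is a rational function of the policy. A similar smoothness property drives Proposition~\ref{prop.finite}.

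Comparing automata by the weights of their common cycles is a standard idea, found in the twins property \cite{Mohri} and in pumping criteria for determinisation \cite{Jecker}. Here we turn the comparison into a sum of squares that an environment can measure. We also use Doob's conditioning of Markov chains, the Bernoulli factory of Keane and O'Brien \cite{KeaneOBrien}, and Tarski's decision procedure \cite{Tarski}.

\section{Policies and tests}

We recall what we need from \cite{MTV2}. Fix nonempty finite sets $S$ of sensor values and $A$ of actions. A \emph{history} is a string over $S\times A$. A policy $\sigma$ has a distribution $\Prob_\sigma$ for its next action, and after a valid history $h$ it evolves into a policy $\sigma\bullet h$. We describe it by its \emph{weights}
\[
\sigma[\emptyset]=1,\qquad \sigma[h\,(s,a)]=\sigma[h]\,\Prob_{\sigma\bullet h}(a),
\]
with weight zero for invalid histories. The second expression does not depend on $s$, and we also write it $\sigma[h;a]$. Weights determine the policy, and mixing policies mixes their weights linearly.

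At each step a teleo-environment $\env$ emits a sensor value and a signal, $\top$ for success or $\bot$ for nothing, and then receives that step's action. Any randomised procedure of this kind defines one. Let $w_\env(h)$ be the probability that $\env$, given the actions of $h$, emits the sensor values of $h$ without success and then emits $\top$. The success probability is
\begin{equation}\label{eq.success}
\Succ(\sigma,\env)=\sum_h w_\env(h)\,\sigma[h].
\end{equation}
We say that $\env$ has \emph{finite horizon} if $w_\env$ has finite support.

\subsection{Machines}

\begin{definition}[Machines]
A \emph{wiring} is a transition function $\delta$ on $\{1,\dots,n,\dagger\}$ with alphabet $S\times A$, in which $\dagger$ is absorbing. An \emph{$n$-state machine} is a wiring together with distributions $\theta_1,\dots,\theta_n$ on $A$, such that $\delta(x,(s,a))=\dagger$ exactly when $\theta_x(a)=0$. It generates a policy by starting in state $1$ and playing $\theta_x$ in state $x$. The set of these policies is $\UFS_n$.
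\end{definition}

The symbol $\dagger$ only records that a history is invalid, so this is the class defined in \cite{MTV2}. There are finitely many wirings, and for each of them the weights are monomials in $\theta$. Hence $\UFS_n$ is compact under pointwise convergence of weights.

The \emph{states} of a policy $\pi$ are its distinct evolutions. If there are $k$ of them, they form the \emph{minimal machine} of $\pi$, and $\pi\in\UFS_n$ if and only if $k\leq n$. In any machine for $\pi$, each reachable state generates a state of $\pi$, and we call it a \emph{copy} of that state. Every state has a copy, so at most $n-k$ states have more than one.

A state is \emph{random} if its next action is not certain. A \emph{component} of $\pi$ is a strongly connected component of its minimal machine, and it is \emph{closed} if no transition leaves it. We call $\pi$ \emph{recurrent} if it has just one component.

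\begin{definition}[Specifiable and decomposable]
A policy $\pi\in\UFS_n$ is \emph{$\UFS_n$-specifiable} if some $\env$ satisfies $\Succ(\sigma,\env)<\Succ(\pi,\env)$ for all $\sigma\in\UFS_n\setminus\{\pi\}$. It is \emph{decomposable} in $\UFS_n$ if it is a countable mixture of members of $\UFS_n\setminus\{\pi\}$.
\end{definition}

We always take the coefficients of a mixture to be positive. By \eqref{eq.success}, specifiable policies are indecomposable. To show that $\pi$ is decomposable it is enough to write it as a mixture in $\UFS_n$ with at least one member different from $\pi$, since we can then remove $\pi$ and renormalise.

\subsection{Tests}

\begin{definition}[Tests]
A \emph{test} is a function $g(\sigma)=\sum_h c(h)\sigma[h]$, where the $c(h)$ are real and only finitely many are nonzero. Its \emph{length} is the greatest $|h|$ with $c(h)\neq0$.
\end{definition}

\begin{lemma}[Tests are environments]\label{lem.tests}
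For every test $g$ there are $\eta>0$ and a finite-horizon environment $\env$ such that $\Succ(\sigma,\env)=\frac12+\eta g(\sigma)$ for all $\sigma$.
\begin{proof}
Let $T$ be the length of $g$. The environment emits uniform sensor values and $\bot$ for $T$ steps. Having seen the history $h$, it succeeds with probability $\frac12+\eta\sum_u|S|^{|u|}c(u)$, summed over the prefixes $u$ of $h$, and it never succeeds afterwards. This is a probability for small $\eta$. A given $u$ occurs as a prefix with probability $|S|^{-|u|}\sigma[u]$, which gives the formula.
\end{proof}
\end{lemma}

\section{Pumping}\label{sec.pumping}

From now on fix $n$ and a policy $\pi\in\UFS_n$ with $k$ states. Let $H$ be the set of histories valid for $\pi$. For $h\in H$, write $L_\sigma(h)=\sigma[h]/\pi[h]$ for the likelihood ratio.

\subsection{Companions}

We begin by running all wirings at once. For $h\in H$, let $\gamma(h)$ be the tuple of states that $h$ reaches from state $1$, with one entry for each wiring. These tuples are the vertices of a finite graph $\Gamma$, which has an edge labelled $(s,a)$ from $\gamma(h)$ to $\gamma(h\,(s,a))$ whenever $h\,(s,a)\in H$. The vertex $\gamma=\gamma(h)$ determines $\pi\bullet h$, whose action distribution we call $p_\gamma$. Thus $H$ is the set of paths from $\gamma(\emptyset)$. Let $N$ be the number of vertices, and choose a shortest history $u_\gamma$ reaching each one.

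For $\sigma\in\UFS_n$, the vertex $\gamma=\gamma(h)$ also determines whether $\sigma[h]>0$. If so, we say that $\sigma$ is \emph{alive} at $\gamma$, and then $\gamma$ determines $\sigma\bullet h$, whose action distribution we call $q_\gamma$. Give an edge leaving $\gamma$ with action $a$ the ratio $q_\gamma(a)/p_\gamma(a)$ if $\sigma$ is alive at $\gamma$, and the ratio $1$ otherwise. Then $L_\sigma(h)$ is the product of the ratios along $h$. For a cycle $c$, let $\lambda_\sigma(c)$ be the product of the ratios along $c$.

Define two tests, where $c$ ranges over the simple cycles based at $\gamma$:
\begin{align*}
B(\sigma)&=\sum_\gamma\ \sum_{a:\,p_\gamma(a)=0}\sigma[u_\gamma;a],\\
Q(\sigma)&=\sum_\gamma\sum_c\bigl(L_\sigma(u_\gamma)-2L_\sigma(u_\gamma c)+L_\sigma(u_\gamma cc)\bigr).
\end{align*}
Both have length at most $3N$ and vanish at $\pi$. On $\UFS_n$ both are nonnegative, because there
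\begin{equation}\label{eq.square}
Q(\sigma)=\sum_\gamma\sum_c L_\sigma(u_\gamma)\bigl(1-\lambda_\sigma(c)\bigr)^2.
\end{equation}

\begin{definition}[Companions]
A \emph{companion} of $\pi$ is a policy $\sigma\in\UFS_n$ with $B(\sigma)=Q(\sigma)=0$. We write $K$ for the set of companions.
\end{definition}

Let $V$ be the space of real functions on $H$ whose value does not change when a cycle of $\Gamma$ is erased from a history. Such a function is determined by its values on simple paths. So $V$ is finite-dimensional and its members are bounded.

\begin{lemma}[Properties of companions]\label{lem.companions}
A policy $\sigma\in\UFS_n$ is a companion if and only if all its valid histories lie in $H$ and $\lambda_\sigma(c)=1$ for every cycle $c$. The map $\sigma\mapsto L_\sigma$ embeds $K$ as a compact subset of $V$. If $\pi$ is a mixture of members of $\UFS_n$, they are all companions.
\begin{proof}
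The equation $B(\sigma)=0$ says that $\supp\,q_\gamma\subseteq\supp\,p_\gamma$ wherever $\sigma$ is alive, which is the condition on histories. By \eqref{eq.square}, $Q(\sigma)=0$ says that $\lambda_\sigma(c)=1$ for the simple cycles on which $\sigma$ is alive. The other simple cycles have ratio $1$ by convention, and every cycle splits into simple ones. The second claim follows, since $K$ is closed in $\UFS_n$. The third holds because $B+Q$ is linear, nonnegative on $\UFS_n$, and zero at $\pi$.
\end{proof}
\end{lemma}

We will often use the fact that a linear functional on a finite-dimensional space of functions is a finite combination of evaluations. Applying such a combination to $L_\sigma$ gives a test.

\subsection{Indecomposable are specified by ranked goals}

\begin{theorem}[Ranked goals]\label{thm.ranked}
The policy $\pi$ is indecomposable in $\UFS_n$ if and only if there are finite-horizon environments $\env_1,\dots,\env_r$ such that $\pi$ is the unique lexicographic maximiser in $\UFS_n$ of $\bigl(\Succ(\sigma,\env_1),\dots,\Succ(\sigma,\env_r)\bigr)$.
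\begin{proof}
Given such a list, each member of a mixture equal to $\pi$ must tie with $\pi$ in $\env_1$, then in $\env_2$, and so on. So it equals $\pi$.

Conversely, suppose $\pi$ is indecomposable. By Lemma~\ref{lem.tests} it is enough to give a list of tests. The first is $-(B+Q)$, whose maximisers are the companions. The constant function $L_\pi=1$ is an extreme point of the convex hull of $K$ in $V$. Unless this hull is a point, $1$ lies on its relative boundary, so some linear functional is maximised at $1$ without being constant on the hull. This gives the second test. Its maximisers form a face of smaller dimension, in which $1$ is again extreme, and we repeat.
\end{proof}
\end{theorem}

One cannot simply add these tests together with rapidly decreasing coefficients. The penalty $Q$ is quadratic in a small change to the machine, while a later test may reward that change linearly. The rest of the paper is largely about this problem.

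\section{Specifiability}\label{sec.single}

\subsection{Rigid policies}

We first describe the machines near $\pi$.

\begin{lemma}[Approaching $\pi$]\label{lem.limit}
Every sequence in $\UFS_n$ that converges to $\pi$ has a subsequence $\sigma_j$ generated by machines $(\delta,\theta^j)$ with a common wiring and $\theta^j\to\theta$. After transitions of $\theta$-probability zero are sent to $\dagger$, the limit is a machine $M$ for $\pi$. If $X$ is its set of reachable states, then
\[
b_j:=\sum_{x\in X}\theta^j_x(A\setminus\supp\,\theta_x)=O\bigl(B(\sigma_j)\bigr).
\]
\begin{proof}
The subsequence exists by compactness, and $M$ generates $\pi$ by continuity of the weights. Each $x\in X$ is the $\delta$-entry of some vertex $\gamma$, and then $\theta_x=p_\gamma$. Its term in $b_j$ occurs in $B(\sigma_j)$ multiplied by $\sigma_j[u_\gamma]$, which tends to $\pi[u_\gamma]>0$.
\end{proof}
\end{lemma}

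\begin{definition}[Scores and rigidity]
Let $M=(\delta,\theta)$ be an $n$-state machine for $\pi$. Choose numbers $f(x,a)$, for reachable $x$ and $a\in\supp\,\theta_x$, with $\sum_a\theta_x(a)f(x,a)=0$. The associated \emph{score} is the function on $H$ that adds up $f(x,a)$ over the steps of the run of $M$. Let $W$ be the span of the scores of all $n$-state machines for $\pi$. We call $\pi$ \emph{rigid} if the only bounded function in $W$ is zero.
\end{definition}

Scores are the first-order changes in $L$ caused by adjusting the probabilities of a machine. The space $W$ is finite-dimensional, because $\pi$ and the wiring together determine $\theta$ on the reachable states.

\begin{proposition}[Rigid and indecomposable are specifiable]\label{prop.rigid}
If $\pi$ is rigid and indecomposable in $\UFS_n$, then a finite-horizon environment specifies it within $\UFS_n$.
\begin{proof}
Consider a sequence $\sigma_j\to\pi$ as in Lemma~\ref{lem.limit}, with $\sigma_j\ne\pi$. For $x\in X$, write $\theta^j_x$ conditioned on $\supp\,\theta_x$ as $\theta_x(a)(1+f_j(x,a))$. Let $F_j$ be the score of $f_j$ and let $r_j=\max|f_j|$, so that $r_j\to0$. For each fixed $h\in H$,
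\begin{equation}\label{eq.expand}
L_{\sigma_j}(h)=1+F_j(h)+O(r_j^2+b_j).
\end{equation}
Likewise, for a simple cycle $c$ of $\Gamma$, the number $\lambda_{\sigma_j}(c)-1$ is the sum of $f_j$ around $c$, up to $O(r_j^2+b_j)$.

The linear map taking $f$ to its sums around the simple cycles is injective. Indeed, if they all vanish then the score lies in $V$, so it is zero by rigidity, and then $f=0$. Equation~\eqref{eq.square} therefore gives $r_j=O\bigl(\sqrt{Q(\sigma_j)}+r_j^2+b_j\bigr)$. Since $r_j\to0$ and $b_j=O(B(\sigma_j))$, we get
\begin{equation}\label{eq.growth}
0<r_j^2+b_j=O\bigl((B+Q)(\sigma_j)\bigr),
\end{equation}
where the first inequality holds because $\sigma_j\neq\pi$.

In particular $\pi$ is isolated in $K$. So the convex hull of $K\setminus\{\pi\}$ in $V$ is compact, and by indecomposability it does not contain $1$. Choose a linear functional $\ell$ on $V$ with $\ell(L_\sigma-1)<0$ for all $\sigma\in K\setminus\{\pi\}$. Rigidity gives $V\cap W=0$, so we can extend $\ell$ to $V\oplus W$ by zero on $W$. Write the extension as a finite combination of evaluations, and use that formula to define the test $g(\sigma)=\ell(L_\sigma-1)$. By \eqref{eq.expand} and \eqref{eq.growth}, along any sequence as above,
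\begin{equation}\label{eq.small}
g(\sigma_j)=O\bigl((B+Q)(\sigma_j)\bigr).
\end{equation}

We claim that for some integer $j$ the test $g-j(B+Q)$, which vanishes at $\pi$, is negative on the rest of $\UFS_n$. Otherwise choose $\sigma_j\neq\pi$ with $g(\sigma_j)\geq j(B+Q)(\sigma_j)$ for each $j$. As $g$ is bounded, any limit point is a companion with $g\geq0$, so it is $\pi$. Along a subsequence, \eqref{eq.growth} and \eqref{eq.small} now give a contradiction. Lemma~\ref{lem.tests} finishes the proof.
\end{proof}
\end{proposition}

\subsection{Spare memory}

Rigidity involves all machines for $\pi$ at once. We will show that an indecomposable policy leaves them too little spare memory to differ much from one another.

An \emph{entry} of a component $C$ is a state $y\in C$ that is either $\pi$ itself or the target of a transition from outside $C$. If $C$ contains a random state, let $d(y)$ be the length of a shortest path from $y$ to a random state of $C$.

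\begin{lemma}[Spare memory decomposes]\label{lem.spare}
If $n>k+d(y)$ for some such entry $y$, then $\pi$ is decomposable in $\UFS_n$.
\begin{proof}
Let $y_0,\dots,y_d$ be the states of such a shortest path. Add new states $y_0',\dots,y_d'$ to the minimal machine. Each $y_i'$ has the output and transitions of $y_i$, except that for $i<d$ the next letter of the path leads to $y_{i+1}'$. Start at $y_0'$ if $y=\pi$, and otherwise redirect to $y_0'$ a transition that enters $y$ from outside $C$.

This machine generates $\pi$, and the random state $y_d'$ is reachable and lies on no cycle. Every weight is therefore affine in its output distribution. Writing that distribution as the average of two others with the same support decomposes $\pi$.
\end{proof}
\end{lemma}

Let $\Gamma_0$ be defined like $\Gamma$, but using only the wirings of machines for $\pi$. We say that the vertex reached by $h$ lies \emph{over} the state $\pi\bullet h$.

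\begin{lemma}[Synchronisation]\label{lem.sync}
Suppose $\pi$ is indecomposable in $\UFS_n$, and let $C$ be a component. Every vertex of $\Gamma_0$ over a random state of $C$ can be reached from every vertex over $C$.
\begin{proof}
Let $h$ lead to a random state of $C$. Write $h=uv$, where $u$ is the shortest prefix leading into $C$, so that $y=\pi\bullet u$ is an entry. The path $v$ from $y$ visits at least $d(y)+1$ distinct states, and $d(y)+1>n-k$ by Lemma~\ref{lem.spare}. So in each machine for $\pi$, one of these states has a single copy. It follows that in each machine, $v$ takes all copies of $y$ to the same state.

Now let $h'$ be any history leading into $C$, and let $v'$ be a path from $\pi\bullet h'$ to $y$. Then $h'v'v$ and $h$ reach the same state in every machine for $\pi$.
\end{proof}
\end{lemma}

\subsection{Indecomposable are specifiable}

\begin{theorem}[Converse to the mixture obstruction]\label{thm.converse}
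Suppose that either
\begin{enumerate}
\item[(a)] every random state of $\pi$ lies in a closed component, as when $\pi$ is recurrent, or
\item[(b)] $|S|=1$.
\end{enumerate}
Then $\pi$ is $\UFS_n$-specifiable if and only if it is indecomposable in $\UFS_n$, and in that case a finite-horizon environment specifies it.
\begin{proof}
Let $\pi$ be indecomposable. By Proposition~\ref{prop.rigid} it is enough to show that it is rigid. Take a bounded $F\in W$. It is a sum, along paths in $\Gamma_0$, of terms $f(\gamma,a)$ with $\sum_a p_\gamma(a)f(\gamma,a)=0$. Thus $f$ vanishes at vertices over non-random states.

Fix a component $C$ containing a random state. Let $R$ consist of the vertices over $C$ that can be reached from a vertex over a random state of $C$. By Lemma~\ref{lem.sync}, $R$ is strongly connected. Since $F$ is bounded, $f$ sums to zero around every cycle. Hence there is a function $\Phi$ on $R$ with $f(\gamma,a)=\Phi(\gamma')-\Phi(\gamma)$ for each edge $\gamma\to\gamma'$ within $R$ with action $a$.

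Call a vertex of $R$ \emph{interior} if all its edges stay over $C$, and so in $R$. At an interior vertex, for each sensor value, $\Phi$ equals the $p_\gamma$-average of its values at the successors. A maximum or minimum of $\Phi$ at an interior vertex therefore passes to all its successors. If $C$ is closed, $\Phi$ is constant and $f=0$ on $R$. This proves case (a).

It remains to treat a component that is not closed when $|S|=1$. We claim that only one edge of $\Gamma_0$ leaves the vertices over $C$. Granting this, the maximum and minimum of $\Phi$ both pass to the source of that edge, so $\Phi$ is constant. Then $f$ vanishes on the edges within $R$, and it vanishes on the remaining edge because its mean is zero.

To prove the claim, take any machine for $\pi$, which is now just a Markov chain. Let $e$ be a transition from a copy of a state in $C$ to a copy of a state outside $C$. Let $\phi(x)$ be the probability of eventually using $e$ from $x$, and suppose that $\phi(1)<1$; we know $\phi(1)>0$.

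Conditioning on the use of $e$ multiplies the probability of a transition $x\to x'$ by $\phi(x')/\phi(x)$ when $\phi(x)>0$, with numerator $1$ for $e$ itself. The other states are then visited only after $e$, and are unchanged. Conditioning on never using $e$ multiplies it by $(1-\phi(x'))/(1-\phi(x))$ when $\phi(x)<1$, with numerator $0$ for $e$. Both conditioned policies lie in $\UFS_n$ and differ from $\pi$, and $\pi$ is a mixture of them. This contradicts indecomposability.

So $e$ is used almost surely. A run leaves $C$ at most once, so the machine has no other such transition. Hence $C$ has only one outgoing transition, and its source has a single copy in every machine for $\pi$. The claim follows.
\end{proof}
\end{theorem}

\subsection{Recurrent policies}

For recurrent policies we can list the possible competitors. Let $E_m(\pi)$ be the finite set of policies obtained by adding $m$ non-random states to the minimal machine of $\pi$ and starting anywhere. The original states keep their outputs and transitions, and the new ones may be wired arbitrarily.

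\begin{theorem}[Specifiable recurrent policies]\label{thm.recurrent}
Let $\pi$ be a nondeterministic recurrent policy with $k$ states, and let $d$ be the length of a shortest history leading to a random state. For $n\geq k$, the policy $\pi$ is $\UFS_n$-specifiable if and only if $n\leq k+d$ and $\pi$ is not a mixture of members of $E_{n-k}(\pi)\setminus\{\pi\}$.
\begin{proof}
The conditions are necessary by Lemma~\ref{lem.spare} and because $E_{n-k}(\pi)\subseteq\UFS_n$. For sufficiency, by Theorem~\ref{thm.converse} and Lemma~\ref{lem.companions}, it is enough to show that when $n\leq k+d$ every companion $\sigma$ lies in $E_{n-k}(\pi)$.

In the subgraph of $\Gamma$ on which $\sigma$ is alive, choose a closed strongly connected set $R$. All cycles have ratio $1$, so the ratio of an edge $\gamma\to\gamma'$ in $R$ is $\Phi(\gamma')/\Phi(\gamma)$ for some positive function $\Phi$. As $q_\gamma$ sums to one, for each $s$ we have
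\[
\Phi(\gamma)=\sum_{a\in\supp\,q_\gamma}p_\gamma(a)\,\Phi(\gamma'_{s,a}),
\]
where $\gamma'_{s,a}$ is the successor under $(s,a)$. At a maximum of $\Phi$ this forces $\supp\,q_\gamma=\supp\,p_\gamma$, and forces every successor to be a maximum. Hence $\Phi$ is constant, $q_\gamma=p_\gamma$ on $R$, and $\sigma\bullet h=\pi\bullet h$ whenever $\gamma(h)\in R$.

By recurrence, all $k$ states of $\pi$ are therefore states of $\sigma$. There are at most $n-k\leq d$ others. A shortest history leading to one of them avoids the states of $\pi$, so its length is less than $d$. After such a history $\pi$ has only one possible action, and hence so has $\sigma$. Thus $\sigma\in E_{n-k}(\pi)$.
\end{proof}
\end{theorem}

\begin{corollary}[No spare memory]
A recurrent policy with exactly $n$ states is $\UFS_n$-specifiable if and only if it is not a mixture of its other evolutions.
\begin{proof}
The set $E_0(\pi)$ is the set of evolutions. If $\pi$ is deterministic, both conditions hold.
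\end{proof}
\end{corollary}

\begin{example}[A specifiable policy with an unspecifiable future]
Let $A=\{1,2,3\}$, and consider the three-state machine that remembers its last action and plays
\[
\theta_1=(\tfrac12,\tfrac14,\tfrac14),\qquad\theta_2=(\tfrac14,\tfrac12,\tfrac14),\qquad\theta_3=(\tfrac38,\tfrac38,\tfrac14).
\]
Started in either of its first two states it is $\UFS_3$-specifiable. Started in the third it is the average of those two policies, and so it is not.
\end{example}

\begin{corollary}[Doubling the memory]
A nondeterministic policy with $k$ states is not $\UFS_n$-specifiable for any $n\geq2k$. If $|A|\geq2$, then for each $k$ some such policy is $\UFS_{2k-1}$-specifiable.
\begin{proof}
The first claim follows from Lemma~\ref{lem.spare}, since $d(y)\leq k-1$. For the second, let $\pi$ toss a fair coin between actions $0$ and $1$ at steps $k,2k,\dots$, and play $0$ otherwise. Then $d=k-1$. Let $\sigma$ be a member of a mixture in $\UFS_{2k-1}$ equal to $\pi$. It plays $0$ for the first $k-1$ steps, and by the proof of Theorem~\ref{thm.recurrent} it plays $0$ in every state other than the random state of $\pi$. So at step $k$, for any sensor values, it plays $1$ with probability $\frac12$ if it is in that state and $0$ if not. The mixture must give $\frac12$, so the first case always holds and $\sigma=\pi$.
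\end{proof}
\end{corollary}

\section{An indecomposable policy with no specifying goal}\label{sec.counter}

Theorem~\ref{thm.converse} fails if both of its hypotheses are dropped. The idea is to give the policy one spare state and two different ways to use it. An environment must be indifferent, to first order, to each of them. It is then also indifferent to their combination, although no machine in the class can make both small changes at once.

\begin{example}[Two uses for one spare state]\label{ex.counter}
Let $S=\{1,2,3\}$, and let $\pi$ be generated by the following six-state machine, started at $r$. Each action is used by only one state.
\begin{center}
\begin{tabular}{cccl}
state & action & probability & next state\\\hline
$r$ & go & $1$ & $x$, $y$, $z$ on sensor value $1$, $2$, $3$\\
$x$ & on & $1/2$ & $y$ on sensor value $1$ or $2$, and $z$ on $3$\\
    & quit & $1/2$ & $e_2$\\
$y$ & back$_y$ & $1/2$ & $r$\\
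    & out$_y$ & $1/2$ & $e_1$\\
$z$ & back$_z$ & $1/2$ & $r$\\
    & out$_z$ & $1/2$ & $e_1$\\
$e_i$ ($i=1,2$) & rest$_i$ & $1$ & $e_i$
\end{tabular}
\end{center}
\end{example}

\begin{theorem}[Indecomposable need not be specifiable]
The policy of Example~\ref{ex.counter} is indecomposable in $\UFS_7$, but it is not $\UFS_7$-specifiable.
\begin{proof}
A \emph{round} is a path from $r$ to its first return to $r$. List the rounds as $v_1,\dots,v_t$, and put
\[
h^*=v_1^N\cdots v_t^N\,(1,\text{go})\,(1,\text{quit}).
\]
For each $i$, this history goes around a cycle of $\Gamma$ labelled by a power of $v_i$. In any mixture in $\UFS_7$ equal to $\pi$, some member $\sigma$ has $\sigma[h^*]>0$. We show that $\sigma=\pi$, which proves indecomposability.

Since $\sigma$ is a companion, each of its states uses the actions of just one state of $\pi$, which we call its type. The types $r,x,y,z,e_2$ occur along $h^*$. A cycle that repeats a round $r\to y\to r$ has the same weight under $\sigma$ as under $\pi$, and this is less than one. So some state plays out$_y$, and type $e_1$ occurs too. Hence at most one type has more than one state.

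Either $r$ has a single state, or $x$, $y$ and $z$ all do. In both cases the weight of a round under $\sigma$ does not depend on when it is played, and by the cycle condition it equals its weight under $\pi$. The rounds that avoid $x$ show that the states of types $y$ and $z$ entered from $r$ toss fair coins. One of these two types has a single state, and the rounds through $x$ and that state show that $x$ tosses a fair coin. The remaining rounds then show the same for the states entered from $x$. Thus $\sigma=\pi$.

Now suppose that $\pi$ is optimal within $\UFS_7$ for some $\env$. Add to the machine new copies $y'$ and $z'$ of $y$ and $z$, to be entered from $x$. Let $\sigma(p,q,q')$ be the resulting eight-state policy in which on has probability $p$ at $x$, back$_y$ has probability $q$ at $y'$, and back$_z$ has probability $q'$ at $z'$. Let $J(p,q,q')$ be its success probability. At the point $o=(\frac12,\frac12,\frac12)$ the policy is $\pi$.

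For all the parameters we use, the machine reaches $e_1$ or $e_2$ almost surely, and its behaviour is fixed from then on. So
\[
J(p,q,q')=\sum_h\bar w(h)\,\sigma(p,q,q')[h],
\]
where $h$ ranges over histories that have just entered $e_1$ or $e_2$. Here $\bar w(h)$ is the probability that $\env$, given the actions of $h$ and the fixed actions after them, emits the sensor values of $h$ and succeeds at some time.

Under $\pi$ the time of entry has an exponential tail, so $\sum_h\bar w(h)\pi[h](1+\eta)^{|h|}$ is finite for some $\eta>0$. The series therefore converges uniformly in a complex neighbourhood of $o$, and $J$ is analytic there. On each of the three coordinate lines through $o$, at least one new copy is redundant and the policy lies in $\UFS_7$. Hence the gradient of $J$ at $o$ is zero.

Finally consider the curve $q=q'=1/(4p)$, for $\frac14\leq p\leq1$. Along it every round has constant weight. The last part of $h$, after its final visit to $r$, has weight $\frac12$, $1-p$ or $p-\frac14$. So $J$ is affine in $p$ along the curve. Its derivative vanishes at $p=\frac12$, so it is constant. At $p=1$ the state $e_2$ is unreachable, and $\sigma(1,\frac14,\frac14)$ is a member of $\UFS_7\setminus\{\pi\}$ that does exactly as well as $\pi$.
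\end{proof}
\end{theorem}

\section{Specifiability in general}\label{sec.general}

We return to an arbitrary $\pi\in\UFS_n$. An environment with an infinite horizon has one ability that tests lack. If it can bring the agent back to the same state indefinitely, it can impose a penalty proportional to the \emph{absolute value} of a deviation there. We show that this is its only additional ability that matters for specification.

\begin{definition}[Repeatable and fleeting vertices]
A \emph{sensor rule} assigns a sensor value to each vertex of $\Gamma$. Together with the distributions $p_\gamma$ it defines a Markov chain on $\Gamma$. A vertex is \emph{repeatable} if it is recurrent for some sensor rule, and \emph{fleeting} otherwise. We put
\[
D(\sigma)=\sum_{\gamma\text{ repeatable}}\ \sum_{a\in A}\bigl|\sigma[u_\gamma;a]-p_\gamma(a)\,\sigma[u_\gamma]\bigr|.
\]
\end{definition}

\subsection{Absolute penalties}

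We use the following case of the theorem of Keane and O'Brien \cite{KeaneOBrien}. For every continuous $\varphi\colon[\frac14,\frac34]\to(0,1)$ there is a randomised procedure that reads independent bits of unknown bias $q\in[\frac14,\frac34]$, halts almost surely, and outputs $1$ with probability $\varphi(q)$. The same then holds on $[0,1]$, since we can first replace each bit, with probability $\frac12$, by a fair one.

\begin{lemma}[Penalising $D$]\label{lem.factory}
There are an environment $\env^*$ and $\kappa>0$ such that $\Succ(\pi,\env^*)=\frac12$ and $\Succ(\sigma,\env^*)\leq\frac12-\kappa D(\sigma)$ for all $\sigma\in\UFS_n$.
\begin{proof}
Fix a repeatable vertex $\gamma$ and an action $a$, and let $\varphi(q)=\frac12-\frac14|q-p_\gamma(a)|$. The environment first sends the sensor values of $u_\gamma$. If the actions depart from $u_\gamma$, it gives a single chance of $\frac12$ of success. Otherwise it follows a sensor rule for which $\gamma$ is recurrent, and at each visit to $\gamma$ it records whether the action is $a$. It feeds these bits to the procedure for $\varphi$, and succeeds if the output is $1$. If the history leaves $H$ during this phase, it never succeeds.

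Under $\pi$ the visits continue for ever, and the success probability is $\frac12$. Under a policy $\sigma$ alive at $\gamma$, the bits are independent with bias $q_\gamma(a)$ for as long as they arrive. Supplying further such bits if they stop could only increase the chance of success. So the success probability is at most $\frac12-\frac14\sigma[u_\gamma]\,|q_\gamma(a)-p_\gamma(a)|$. If $\sigma$ is not alive at $\gamma$, it is $\frac12$. Let $\env^*$ be the uniform mixture of these environments over $\gamma$ and $a$.
\end{proof}
\end{lemma}

\subsection{Replacing an environment by a test}

Call $\sigma\in\UFS_n$ \emph{tame} if $B(\sigma)=0$ and $\lambda_\sigma(c)=1$ for every cycle $c$ that avoids the fleeting vertices. Companions are tame.

\begin{lemma}[Linearisation]\label{lem.linear}
For every environment $\env$ there is a test $G$ of length at most $N^2$, involving only histories in $H$, such that $G(\sigma)=\Succ(\sigma,\env)$ for all companions $\sigma$, and
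\[
G(\sigma)=\Succ(\sigma,\env)+O\bigl(Q(\sigma)\bigr)
\]
for tame $\sigma$ near $\pi$.
\begin{proof}
For $h\in H$ let $\mu(h)=w_\env(h)\pi[h]$, and let $\nu(h)$ count the steps of $h$ taken from fleeting vertices. Regard $\Gamma$ as a finite Markov decision process controlled by the sensor values. In such a process the greatest probability of reaching a given set, over all strategies, is attained by a stationary deterministic rule \cite[Section 10.6.1]{BaierKatoen}. So, when $\pi$ is playing, the probability of returning to a fleeting vertex is bounded away from $1$ whatever the environment does. The total number of visits to fleeting vertices therefore has an exponential tail. As the $\mu(h)$ are probabilities of disjoint events,
\begin{equation}\label{eq.tail}
\sum_{h\in H}\mu(h)\,\beta^{\nu(h)}<\infty\qquad\text{for some }\beta>1.
\end{equation}

Cut $h$ at its first visit to each vertex, and erase simple cycles from each piece until it is a simple path. The result $h_0$ has length at most $N(N-1)$ and still visits every vertex that $h$ does. Let $c_1,\dots,c_l$ be those erased cycles that meet a fleeting vertex, so that $l\leq\nu(h)$. Let $h_i$ be $h_0$ with $c_i$ inserted at one of its vertices, and define
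\[
G_h(\sigma)=L_\sigma(h_0)+\sum_{i=1}^l\bigl(L_\sigma(h_i)-L_\sigma(h_0)\bigr),\qquad G=\sum_{h\in H}\mu(h)\,G_h.
\]
Only histories of length at most $N^2$ appear, and their coefficients converge absolutely by \eqref{eq.tail}. So $G$ is a test.

For tame $\sigma$ we have $\Succ(\sigma,\env)=\sum_{h\in H}\mu(h)L_\sigma(h)$, and
\[
L_\sigma(h)=L_\sigma(h_0)\prod_{i=1}^l\lambda_\sigma(c_i),\qquad
G_h(\sigma)=L_\sigma(h_0)\Bigl(1+\sum_{i=1}^l(\lambda_\sigma(c_i)-1)\Bigr).
\]
These are equal for companions. In general, let $\omega$ be the maximum of $|\lambda_\sigma(c)-1|$ over simple cycles. The two expressions differ by at most $L_\sigma(h_0)\,l^2\omega^2(1+\omega)^l$, and $L_\sigma(h_0)$ is bounded uniformly. By \eqref{eq.tail} the total error is $O(\omega^2)$ for small $\omega$. Near $\pi$ we have $\omega^2=O(Q(\sigma))$ by \eqref{eq.square}.
\end{proof}
\end{lemma}

\subsection{Specifiability is decidable}

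\begin{theorem}[General criterion]\label{thm.general}
A policy $\pi\in\UFS_n$ is $\UFS_n$-specifiable if and only if there is a test $g$ of length at most $3N^2$ with $g(\pi)=0$ and
\[
g(\sigma)<D(\sigma)\qquad\text{for all }\sigma\in\UFS_n\setminus\{\pi\}.
\]
Consequently there is an algorithm that, given $S$, $A$, $n$ and a machine for $\pi$ with real algebraic probabilities, decides whether $\pi$ is $\UFS_n$-specifiable.
\begin{proof}
Given $g$, mix its environment from Lemma~\ref{lem.tests} with $\env^*$ from Lemma~\ref{lem.factory}. For suitable coefficients, the success probability of $\sigma$ minus that of $\pi$ is at most a positive multiple of $g(\sigma)-D(\sigma)$. So the mixture specifies $\pi$.

Conversely, let $\env$ specify $\pi$, take $G$ from Lemma~\ref{lem.linear}, and write $Z=B+Q+D$. We claim that for some integer $j$,
\[
G(\sigma)-G(\pi)<jZ(\sigma)\qquad\text{for all }\sigma\in\UFS_n\setminus\{\pi\}.
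\]
The test $g=(G-G(\pi))/j-B-Q$ is then as required.

If the claim fails, choose $\sigma_j\ne\pi$ with $G(\sigma_j)-G(\pi)\geq jZ(\sigma_j)$. On $K$ the test $G$ is the success probability, so it is uniquely maximised there by $\pi$. Hence no $\sigma_j$ is a companion, and $Z(\sigma_j)>0$. Also any limit point is a companion with $G\geq G(\pi)$, so it is $\pi$. Pass to a subsequence as in Lemma~\ref{lem.limit}.

Modify the machine $(\delta,\theta^j)$ as follows. If $x\in X$ is the $\delta$-entry of a repeatable vertex, replace $\theta^j_x$ by $\theta_x$. At the other states of $X$, condition $\theta_x^j$ on $\supp\,\theta_x$. The resulting policies $\tau_j\in\UFS_n$ are tame and converge to $\pi$. The probabilities have changed by $O((B+D)(\sigma_j))$. Since $G$ and $Q$ involve only histories in $H$, they are polynomials in the probabilities at $X$, and they change by the same order. Lemma~\ref{lem.linear} and the optimality of $\pi$ now give
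\[
G(\sigma_j)-G(\pi)\leq\Succ(\tau_j,\env)-\Succ(\pi,\env)+O\bigl(Z(\sigma_j)\bigr)\leq O\bigl(Z(\sigma_j)\bigr).
\]
This contradicts the choice of $\sigma_j$ for large $j$.

For the algorithm, note that $\Gamma$ and its repeatable vertices can be computed. Two $n$-state policies that differ already differ on a history of length at most $n^2$, because a shortest witness does not repeat a pair of states. The criterion is thus a first-order statement about finitely many real numbers, namely the coefficients of $g$ and the probabilities of each wiring. Such statements with real algebraic coefficients are decidable \cite{Tarski}.
\end{proof}
\end{theorem}

The algorithm is far from efficient. We also do not know whether the term $D$ is ever needed, that is, whether some specifiable policy outside the scope of Theorem~\ref{thm.converse} requires an infinite horizon.

\section{Filtering}\label{sec.filtering}

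The infinite horizon does matter if we want the attributed beliefs to remain appropriate as time passes. Write $\env_h$ for $\env$ evolved by the actions and sensor values of $h$, with $\bot$ at every step. This is the value-laden filtering of \cite{MTV2}. Write $\UFS_n\bullet h$ for the set of valid evolutions by $h$ of members of $\UFS_n$.

\begin{definition}[Consistent specification]
An environment $\env$ specifies $\pi$ \emph{consistently} within $\UFS_n$ if it specifies $\pi$ and, whenever $\pi\bullet h$ and $\env_h$ are valid, $\pi\bullet h$ is optimal for $\env_h$ within $\UFS_n\bullet h$.
\end{definition}

The absent-minded driver environment does not do this, as \cite[Section 6.5]{MTV2} observes. The failure turns out to be shared by all finite-state environments.

\subsection{Finite environments do not filter}

\begin{proposition}[Finite and consistent implies deterministic]\label{prop.finite}
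If $\env$ is generated by a stochastic Moore machine with finitely many hidden states and specifies $\pi$ consistently within $\UFS_n$, then $\pi$ is deterministic.
\begin{proof}
Suppose a machine for $\pi$ has a reachable random state $x$. Replace $\theta_x$ by $\theta_x+t\zeta$, where $\zeta\ne0$ sums to zero and $t$ is small, keeping the support unchanged. Call the resulting policy $\sigma_t$. Whenever the evolutions are valid, put $J_h(t)=\Succ(\sigma_t\bullet h,\env_h)$.

Each $J_h$ is a convex combination, with coefficients independent of $t$, of functions from one finite list. These are the probabilities of success from each pair of a memory state and a hidden state. They are hitting probabilities in a finite Markov chain with fixed support, so each is smooth in $t$, and is either always zero or always positive. Hence $J_h$ is differentiable, and for fixed $t$ there is a constant $C$ with $J_h(0)\leq CJ_h(t)$ for all $h$.

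Consistency gives $J_h'(0)=0$ for every $h$. Differentiate the recursion
\[
J_h(t)=\Prob_{\env_h}(\top)+\sum_{s,a}\Prob_{\sigma_t\bullet h}(a)\,\Prob_{\env_h}(s,\bot)\,J_{h(s,a)}(t)
\]
at $t=0$. When $h$ leads to $x$ this gives $\sum_{s,a}\zeta(a)\Prob_{\env_h}(s,\bot)J_{h(s,a)}(0)=0$. So the numbers $J_h(0)$ satisfy the recursion for $\sigma_t$ as well as the one for $\pi$. Iterating it $T$ times, with probabilities taken under $\sigma_t$, we get
\[
J_\emptyset(0)\leq\Pr(\text{success within $T$ steps})+C\Pr(\text{first success occurs after step $T$}).
\]
Letting $T\to\infty$ gives $J_\emptyset(0)\leq J_\emptyset(t)$. But $\sigma_t\neq\pi$ for $t\neq0$, so $\env$ does not specify $\pi$.
\end{proof}
\end{proposition}

\subsection{A consistent absent-minded agent}

It is remarked in \cite[Section 3.5]{MTV1} that the driver's policy admits no attribution that updates by value-laden filtering. Proposition~\ref{prop.finite} proves this for finite-state environments that specify it. With infinitely many states there is such an attribution, and it even keeps the policy uniquely optimal for ever.

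\begin{example}[A goal that counts]
Let $\pi$ play independent actions with distribution $p$. The environment emits uniform sensor values. After $t\geq1$ steps it checks whether the frequency of every action $a$ so far is within $t^{-1/3}$ of $p(a)$. If so it emits $\top$ with probability $\frac12$, and otherwise it emits $\bot$.

Every $\env_h$ is valid. Starting from any history, $\pi$ almost surely passes all but finitely many checks, by Hoeffding's inequality and the Borel--Cantelli lemma. So it succeeds with probability $1$. Any other member of $\UFS_1$ almost surely passes only finitely many checks, by the law of large numbers, and so it fails with positive probability. Thus every $\env_h$ specifies $\pi$ within $\UFS_1$. Since $\pi\bullet h=\pi$ and $\UFS_1\bullet h\subseteq\UFS_1$, the specification is consistent.
\end{example}

\end{document}
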